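# Sharp Degree Thresholds for Redundant Networks in Byzantine-Resilient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-hop message validation lets agents learn exact optimal value functions over attacked links, provided that their network is $(r,r')$-redundant. We ask how many neighbors an agent needs before such networks can be arbitrarily large, and how many before their validated links can form an expander. For $r'=0$, the first threshold is $\lfloor 5r/2\rfloor$, plus one if $r\equiv 3\pmod 4$, and the second is $3r$. Below degree $3r$, the algebraic connectivity of every such network on $n$ agents is $O(r^3/n^2)$. For every $r'\ge1$, the first threshold drops to exactly $2r-r'$. Expanders exist at that same degree when $r-r'\ge\min\{2r',35\}$, but need exactly one more neighbor when $r-r'=1$. Consequently, raising the acceptance threshold of resilient Q-learning by one lowers the degree needed for expansion under $F$ attacked links from $18F+3$ to $12F+3$.

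## I. Introduction

In distributed multi-agent reinforcement learning, agents with private costs cooperate by averaging estimates over a network [3]. When links are attacked, discarding suspicious messages can make this averaging asymmetric and bias its limit. Lee and Panagou [1] avoid the bias by validating each value through many paths of length at most two. Their FRQD-learning algorithm is exact on $(6F+1,0)$-redundant networks when $F$ links are attacked per round. They later carried the approach to actor-critic learning [2].

Redundancy can be checked in polynomial time [1], which makes it an attractive alternative to graph robustness [4]. It is hard to design for, however, because adding a link can destroy it. The construction in [1] has $r$ agents adjacent to everyone, which is impractical for large teams. The natural question is then what redundancy permits when each agent has a limited number of neighbors.

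The closest earlier results count edges. Murty [5] and Bollobás and Erdős [6] studied graphs in which *all* pairs are joined by $r$ paths of length at most two. For $n\ge(3+\sqrt5)r/2$, Murty's extremal graph is the construction of [1]. Such graphs have bounded order once the degree is bounded. Plesník [7] studied the size of graphs in which pairs at distance two have $r$ common neighbors. Burkhardt, Faber and Harris [8] showed that a connected graph with every edge in $r-1$ triangles has at least $(r+1)(n-1)/2$ edges. To our knowledge, the degree and expansion of redundant networks have not been studied.

*Contributions:* Let $\Delta_{\rm size}$ be the least maximum degree that allows arbitrarily large $(r,r')$-redundant networks. Let $\Delta_{\rm exp}$ be the least that allows their validated links to form expanders. Write $g=r-r'$.

- We determine $\Delta_{\rm size}$ for all $(r,r')$.
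- We determine $\Delta_{\rm exp}$ exactly outside a window of small gaps $g$. Inside the window, we determine it only up to an absolute additive constant.
- We show that the condition of [1] forces an error coefficient of order $n^2$ on low-degree networks, and that a one-unit change to the filter removes it.

| Range | $\Delta_{\rm size}$ | $\Delta_{\rm exp}$ |
|---|---|---|
| $r'=0$ | $\lfloor 5r/2\rfloor+\mathbf 1[r\equiv3 \bmod 4]$ | $3r$ |
| $r'\ge1$, $g\ge\min\{2r',35\}$ | $2r-r'$ | $2r-r'$ |
| $r'\ge1$, $g=1$ | $r+1$ | $r+2$ |
| $2\le g<\min\{2r',35\}$ | $2r-r'$ | between $2r-r'$ and $r+35$ |

*Table I. The two degree thresholds.*

## II. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n\ge 2$ agents with maximum degree $\Delta$. Agent $i$ has neighbor set $\mathcal N_i$, degree $d_i$, and closed neighborhood $\mathcal B_i=\mathcal N_i\cup\{i\}$. For $i\ne j$, the number of paths of length at most two from $i$ to $j$ is $\mu(i,j)=|\mathcal B_i\cap\mathcal N_j|$. Note that
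$$|\mathcal B_i\cap\mathcal B_j|=\mu(i,j)+\mathbf 1[ij\in\mathcal E].\tag{1}$$

**Definition 1** ([1]). Let $r>r'\ge0$. The *$r$-2-hop graph* $\mathcal H$ joins the pairs with $\mu(i,j)\ge r$. The graph $\mathcal G$ is *$(r,r')$-redundant* if $\mathcal H$ is connected and all other pairs have $\mu(i,j)\le r'$.

In particular, $\mathcal G$ is $(r,0)$-redundant exactly when it is connected and all pairs within distance two have $\mu\ge r$. Since $\sum_{j\ne i}\mu(i,j)=\sum_{u\in\mathcal N_i}d_u$, the degrees of $\mathcal H$ are at most $\Delta^2/r$.

FRQD-learning averages over $\mathcal H$. The relevant measure of mixing is therefore its algebraic connectivity
$$\lambda_2(\mathcal H)=\min_{f\text{ nonconstant}}\frac{\sum_{ij\in E(\mathcal H)}(f_i-f_j)^2}{\sum_i(f_i-\bar f)^2},\tag{2}$$
where $\bar f$ is the mean of $f$. Taking $f$ to be an indicator shows that the number of edges of $\mathcal H$ leaving a set $S$ satisfies
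$$|\partial_{\mathcal H}S|\ge\lambda_2(\mathcal H)\,|S|\,(n-|S|)/n.\tag{3}$$

**Definition 2.** $\Delta_{\rm size}(r,r')$ is the least $D$ for which there are arbitrarily large $(r,r')$-redundant graphs with $\Delta\le D$. The number $\Delta_{\rm exp}(r,r')$ is the least $D$ for which, for some $\varepsilon>0$, there are arbitrarily large such graphs with $\lambda_2(\mathcal H)\ge\varepsilon$.

**Problem 1.** Determine $\Delta_{\rm size}(r,r')$ and $\Delta_{\rm exp}(r,r')$.

Clearly $\Delta_{\rm size}\le\Delta_{\rm exp}$. Below, "bounded" means bounded independently of $n$.

## III. Degree Lower Bounds

### A. Arbitrarily Large Networks

**Lemma 1.** *For all $r>r'\ge0$, we have $\Delta_{\rm size}(r,r')\ge2r-r'$.*

*Proof.* If $n>1+\Delta^2/r$, then $\mathcal H$ is connected but not complete, so it has an induced path $i,j,k$. The subsets $\mathcal B_i\cap\mathcal N_j$ and $\mathcal B_k\cap\mathcal N_j$ of $\mathcal N_j$ each have at least $r$ elements.

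We claim that they share at most $r'$ elements. If $ik\notin\mathcal E$, this follows from (1). If $ik\in\mathcal E$, then $|\mathcal B_i\cap\mathcal B_k|\le r'+1$, and some element of this set is outside $\mathcal N_j$. That element is $i$ or $k$, or else $j$ itself when both lie in $\mathcal N_j$. Hence $d_j\ge2r-r'$. ∎

For $r'=0$, the triangles required on each link cost more. We count neighbors along a shortest path, as is customary for distance-regular graphs [9].

**Lemma 2.** $\Delta_{\rm size}(r,0)\ge\lfloor5r/2\rfloor+\mathbf 1[r\equiv3\bmod4]$.

*Proof.* Put $\Delta_0=(5r-1)/2$. Let $u_0,\dots,u_D$ be a shortest path between two agents at maximum distance, and let $A_t=\mathcal N_{u_{t-1}}\cap\mathcal N_{u_{t+1}}$. Then $|A_t|\ge r$, and the agents of $A_t$ are at distance $t$ from $u_0$.

For each agent $w$, the set $J_w=\{t:w\in\mathcal N_{u_t}\}$ lies within three consecutive integers. Let $x_w$ and $y_w$ count the pairs in $J_w$ that differ by two and by one, respectively. Then $|J_w|\ge2x_w+y_w/2$. Summing over $w$ gives
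$$(D+1)\Delta\ \ge\ 2\sum_{t=1}^{D-1}|A_t|+\frac12\sum_{t=0}^{D-1}|\mathcal N_{u_t}\cap\mathcal N_{u_{t+1}}|\ \ge\ \Delta_0D-2r.\tag{4}$$
If $\Delta<\Delta_0$, this bounds $D$ and hence $n$. Thus $\Delta_{\rm size}(r,0)\ge\lceil\Delta_0\rceil=\lfloor5r/2\rfloor$.

Now let $r\equiv3\pmod4$ and $\Delta=\Delta_0$. The total slack in (4) is $\Delta_0+2r$. Each $t$ with $|A_t|>r$ uses at least one unit of it, and so does each $w$ with $J_w\ne\emptyset$ and $x_w=0$. If $D$ is large, there is therefore an index $t\in[4,D-4]$ such that
$$|A_s|=r,\qquad \mathcal N_{u_s}\subseteq A_{s-1}\cup A_s\cup A_{s+1}\qquad(|s-t|\le2).$$

Take $w\in A_t$. It has at least $r$ common neighbors with $u_{t+2}$, and they all lie in $A_{t+1}$. So $w$ is adjacent to all of $A_{t+1}$, and likewise to all of $A_{t-1}$. It therefore has at most $(r-1)/2$ neighbors in $A_t$.

Similarly, $u_{t+1}$ is adjacent to all of $A_t\cup A_{t+2}$, so it has at most $(r-1)/2$ neighbors in $A_{t+1}$. The adjacent agents $w$ and $u_{t+1}$ have at least $r-1$ common neighbors, all in $A_t\cup A_{t+1}$. Hence $w$ has at least $(r-1)/2$ neighbors in $A_t$.

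Thus $A_t$ induces a regular graph of odd degree $(r-1)/2$ on an odd number of vertices, which is impossible. So $D$ is bounded in this case too. ∎

### B. No Expansion Below Degree $3r$ When $r'=0$

**Lemma 3.** *Let $\mathcal G$ be $(r,0)$-redundant with $\Delta\le3r-1$. Then fewer than $18r$ agents lie at any given distance from any given agent, and*
$$\lambda_2(\mathcal H)\le36r\,(108r/n)^2.$$

*Proof.* Fix a root $o$, and call the distance from $o$ the *level*. The parents and children of an agent are its neighbors in the previous and next level. Two agents, possibly equal, are *siblings* if they have a common parent.

An agent $v$ at level $t\ge1$ has at least $r$ neighbors at levels at most $t$. For $t=1$, this follows from $\mu(o,v)\ge r$. For $t\ge2$, use a grandparent in place of $o$. So $v$ has at most $2r-1$ children. Each grandchild of $v$ is adjacent to at least $r$ of them, so any two grandchildren of $v$ are siblings. Hence, from level two onward, children of siblings are siblings.

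Among any three agents at level two, two are siblings, since each has at least $r$ parents and $d_o<3r$. By following ancestors, the same holds at every later level. Each level is therefore covered by two closed neighborhoods of $\mathcal H$. These have size at most $1+(3r-1)^2/r<9r$, which proves the first claim.

Let $f$ be the level function in (2). The numerator is at most $4\cdot9rn/2=18rn$. Put $s=n/(108r)$. If $s\ge1$, at most $18r(2s+1)\le n/2$ agents have $|f_i-\bar f|<s$. The denominator is then at least $ns^2/2$, which gives the bound. If $s<1$, the bound holds because $\lambda_2(\mathcal H)$ is at most twice the maximum degree of $\mathcal H$. ∎

### C. No Expansion at Degree $r+1$

Call an edge of $\mathcal H$ *indirect* if it is not an edge of $\mathcal G$. The next lemma adapts the spanning-tree count of [8] to allow indirect edges.

**Lemma 4.** *Let $\mathcal F$ be a connected spanning subgraph of $\mathcal H$. Partition $\mathcal V$ into clusters, the components formed by the indirect edges of $\mathcal F$. Suppose that $\mathcal F$ induces a forest on $\bigcup_{u\in S}\mathcal B_u$ for every cluster $S$. Then $2|\mathcal E|\ge(r+1)|E(\mathcal F)|$.*

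*Proof.* Let $\kappa_u$ count the components of the forest $\mathcal F[\mathcal B_u]$ that do not contain $u$. Then $d_u=|E(\mathcal F[\mathcal B_u])|+\kappa_u$. If $\mathcal F$ has $b$ indirect edges, summing and using (1) gives
$$2|\mathcal E|=\sum_{xy\in E(\mathcal F)}|\mathcal B_x\cap\mathcal B_y|+\sum_u\kappa_u\ge(r+1)|E(\mathcal F)|-b+\sum_u\kappa_u.$$
It suffices to show that each cluster $S$ contains at most $\sum_{u\in S}\kappa_u$ indirect edges of $\mathcal F$.

Extend the forest induced on $\bigcup_{u\in S}\mathcal B_u$ to a spanning tree $\mathcal T$ of $\mathcal F$. An indirect edge $xy$ in $S$ has a common neighbor $z$ in $\mathcal G$. Name its ends so that $z$ is on the $y$-side of $\mathcal T-xy$. Since $y\notin\mathcal B_x$, the component of $\mathcal F[\mathcal B_x]$ containing $z$ lies entirely on that side. Assign $xy$ to this component, which is counted by $\kappa_x$. Different edges at $x$ lead to disjoint sides, so the assignment is injective. ∎

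**Remark 1.** Taking $\mathcal F$ to be a spanning tree shows that every $(r,r')$-redundant graph has at least $(r+1)(n-1)/2$ edges. For $r'\ge1$ and $r\mid n-1$, equality holds for copies of $K_{r+1}$ sharing one agent. The bound of [8] thus holds under the weaker hypothesis that $\mathcal H$ is connected. •

**Lemma 5.** *For $r\ge2$, we have $\Delta_{\rm exp}(r,r-1)\ge r+2$.*

*Proof.* Suppose that $\Delta\le r+1$, $\lambda_2(\mathcal H)\ge\varepsilon$, and $n$ is large.

**Part 1.** Let $S$ be connected by indirect edges, and put $W=\bigcup_{j\in S}\mathcal N_j$. Adding the agents of $S$ one at a time along indirect edges shows that $|W|\le r+\sum_{j\in S}(d_j-r)$. The number of pairs $(w,x)$ with $w\in W$ and $x\in\mathcal N_w\setminus S$ is therefore
$$\sum_{w\in W}d_w-\sum_{j\in S}d_j\le r(r+1)+r\sum_{j\in S}(d_j-r-1)\le r(r+1).$$
Since $r\ge2$, every $\mathcal H$-neighbor of $S$ outside $S$ occurs as such an $x$. Hence $|\partial_{\mathcal H}S|$ is bounded. This also applies to every subset of $S$ connected by indirect edges. By (3), $|S|\le C$ for a constant $C=C(r,\varepsilon)$.

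**Part 2.** Let $\mathcal F$ be a maximal spanning subgraph of $\mathcal H$ with no cycle of length at most $C(r+2)$. By maximality, the ends of every edge of $\mathcal H$ are at bounded distance in $\mathcal F$. In particular, $\mathcal F$ is connected. By Part 1, Lemma 4 applies, and it gives $|E(\mathcal F)|\le n$.

So $\mathcal F$ is a tree plus at most one edge. A tree of bounded degree has an edge that separates it into two parts of size $\Omega(n)$. At most two edges of $\mathcal F$ cross this cut, so boundedly many edges of $\mathcal H$ do. This contradicts (3). ∎

## IV. Construction of Optimal Redundant Networks

### A. Rings

**Proposition 1.** *The bound of Lemma 2 is attained. The bound of Lemma 1 is attained whenever $r'\ge1$.*

*Proof.* For $r'=0$, put $q=\lfloor r/2\rfloor+\mathbf 1[r\equiv3\bmod4]$. Then $q<r$ and $qr$ is even, so a $q$-regular graph on $r$ vertices exists. Arrange at least five copies in a ring and join consecutive copies completely. Agents in consecutive copies have $\mu=2q+1\ge r$. Every other pair within distance two has a whole copy as common neighbors. The degree is $2r+q$.

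For $r'\ge1$, write $r=qg+h$ with $1\le h\le g$, so that $q\ge1$. Take a large $L\equiv q+1\pmod2$. Arrange classes $C_t$, $t\in\mathbb Z_{2L}$, in a ring, with $h$ agents for even $t$ and $g-h$ agents for odd $t$. Join $C_t$ completely to $C_{t+L+s}$ if $|s|\le q$, or if $|s|=q+1$ and $t$ is even. The parity of $L$ makes this rule symmetric.

For odd $t$, the set $R_t=\bigcup_{|s|\le q}C_{t+L+s}$ is an arc of $(q+1)h+q(g-h)=r$ agents. The arc $R_{t+2}$ is its shift by $g$ agents. An agent of $C_t$ has neighborhood $R_t$ if $t$ is odd, and $R_{t-1}\cup R_{t+1}$ if $t$ is even. Thus $\Delta=r+g=2r-r'$.

Agents that use a common arc have $\mu\ge r$, and these pairs connect the ring. All other pairs share at most $r-g=r'$ neighbors. For large $L$, adjacent agents share no neighbor, so they have $\mu=1\le r'$. ∎

### B. Expanders

We use two results on uniformly random $d$-regular graphs, with $d\ge3$ fixed and the order tending to infinity. With probability tending to one, all adjacency eigenvalues but the largest have modulus at most $2\sqrt{d-1}+0.1$ [12]. The probability of girth at least five has a positive limit [13].

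Take a graph with both properties and with order divisible by four. Its bipartite double cover $\mathcal K$ is our *base graph*. It is $d$-regular, has girth at least five, and satisfies
$$\lambda_2(\mathcal K)\ge d-2\sqrt{d-1}-0.1>0.\tag{5}$$
Its numbers of vertices and edges are multiples of four. Exchanging the two sheets is an involutive automorphism $\sigma$ that moves every vertex a distance of at least five. We take $d=3$ unless stated otherwise.

Each construction below places boundedly many agents on each vertex and edge of $\mathcal K$, with at least one on each edge. Let $V_x$ be the set of agents on the vertex $x$ or on an edge at $x$.

**Lemma 6.** *If every $V_x$ induces a connected subgraph of $\mathcal H$, then $\lambda_2(\mathcal H)$ is bounded away from zero.*

*Proof.* Let $|V_x|\le C$. Given $f$, let $E$ be the numerator of (2), and let $E_x$ be its part inside $V_x$. Then $\sum_xE_x\le2E$. Let $\phi_x$ be one value of $f$ on $V_x$. By Cauchy–Schwarz along a path, $(f_i-\phi_x)^2\le CE_x$ for all $i\in V_x$.

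The sets $V_x,V_y$ meet for adjacent $x,y$, so $\sum_{xy\in E(\mathcal K)}(\phi_x-\phi_y)^2\le12CE$. Therefore
$$\sum_i(f_i-\bar f)^2\le\sum_i(f_i-\bar\phi)^2\le4C^2E+24C^2E/\lambda_2(\mathcal K).\qquad∎$$

The next operation is a variant of dual Seidel switching [10]. Let $\mathcal G_0$ be a graph on the agents, with closed neighborhoods $M_i$, each of whose edges lies within some $V_x$. Suppose that $\sigma$ acts on the agents, compatibly with their positions, as an involutive automorphism of $\mathcal G_0$. The *twist* of $\mathcal G_0$ is the graph with $\mathcal N_i=\sigma(M_i)$.

**Lemma 7.** *The twist is a simple graph with degrees $|M_i|$. Adjacent pairs have $\mu(i,j)=1$, and all other pairs have $\mu(i,j)=|M_i\cap M_j|$.*

*Proof.* The conditions $\sigma j\in M_i$ and $\sigma i\in M_j$ are equivalent, so adjacency is symmetric. Also $|\mathcal N_i\cap\mathcal N_j|=|M_i\cap M_j|$. A loop at $j$, or an edge $ij$ with $M_i\cap M_j\ne\emptyset$, would put $j$ within distance three of $\sigma j$ in $\mathcal G_0$. Then $\sigma$ would move some vertex of $\mathcal K$ a distance of at most three, which is impossible. ∎

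**Proposition 2.** *We have $\Delta_{\rm exp}(r,0)\le3r$. If $r'\ge1$ and $g\ge2r'$, then $\Delta_{\rm exp}(r,r')\le2r-r'$.*

*Proof.* For $r'=0$, put an independent set of $r$ agents on each vertex of $\mathcal K$ and an $r$-clique on each edge. Join incident sets completely. Then $\Delta=3r$. A vertex agent and an adjacent edge agent have $r-1$ common neighbors in the clique. Every other pair within distance two has a whole set as common neighbors. So the graph is $(r,0)$-redundant, and Lemma 6 applies.

For $r\ge3r'\ge3$, put $r'$ agents on each edge and $r-3r'$ on each vertex, so that $|V_x|=r$. Let $\mathcal G_0$ be the union of the cliques on the sets $V_x$, and take its twist. Each $M_i$ is one set $V_x$ or the union of two adjacent ones, so $\Delta=2r-r'$.

Two agents in the same $V_x$ have $\mu\ge r$. For any other pair, $M_i\cap M_j$ consists of the agents on the edges of $\mathcal K$ that join their two positions. By the girth, there is at most one such edge, so $\mu\le r'$. Again Lemma 6 applies. ∎

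**Remark 2.** For $r'=1$ and $r\ge3$, the second construction also works with $d=r$, one agent on each edge, and none on the vertices. Then $\mathcal H$ is the line graph of $\mathcal K$. Its Laplacian is $2rI-B^\top B$, where $B$ is the incidence matrix of $\mathcal K$, while that of $\mathcal K$ is $2rI-BB^\top$. Hence $\Delta=2r-1$ and $\lambda_2(\mathcal H)\ge r-2\sqrt{r-1}-0.1$. •

### C. Expanders with Large $r'$

When $r'$ is close to $r$, neighborhoods can change only slowly along $\mathcal H$, even where $\mathcal H$ branches. The following *core* graph $\mathcal G_0$ achieves this.

Let $\rho\ge1$ and $m\in\{3\rho-1,3\rho\}$. Place $m+\rho$ agents in a row along each edge of $\mathcal K$. Divide each row into two *end blocks* of $\rho$ agents and a *middle block* of $m-\rho$ agents, and make each block a clique. Count positions from a vertex $x$ of $\mathcal K$. The agent at position $p\le\rho$ is also joined to:

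- the middle agents of its own row at positions up to $m-2(\rho-p)$;
- the agents of the other two rows at $x$ at positions up to $\rho+1-p$.

A *group* is either two consecutive agents of a row, or the three agents at position one from a vertex. Each agent lies in two groups. For a group $P$, put $R_P=\bigcap_{i\in P}M_i$.

**Lemma 8.** *In the core, $|M_i|\le m+2$ for all agents and $|R_P|\ge m$ for all groups.*

*Suppose further that $m=3\rho\ge6$. Then $|R_P|=m$, except that some pairs of middle agents have $|R_P|=m+1$. Put $o_k=m-2$ for an end agent $k$, and $o_k=m$ for a middle agent. If $P,P'$ are the groups of $k$, then for all $i\in P\setminus\{k\}$ and $j\in P'\setminus\{k\}$,*
$$|M_k|=|R_P|+|R_{P'}|-o_k,\qquad |M_i\cap M_j|=o_k.\tag{6}$$

*Proof.* At position $p\le\rho$, the closed neighborhood consists of the first $m-2(\rho-p)$ agents of the agent's own row and the first $\rho+1-p$ of each other row at $x$. Its size is $m+2$. Consecutive end agents share exactly $m$ elements. For a group of three, $R_P$ is the union of the three end blocks at $x$, of size $3\rho$.

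For a middle position $q$, put $s=m-q$ and $s'=q-\rho-1$, so that $s+s'\in\{2\rho-2,2\rho-1\}$. Its closed neighborhood consists of the middle block and the nearest $\lfloor s/2\rfloor+1$ and $\lfloor s'/2\rfloor+1$ agents of the two end blocks. Its size is at most $m+1$. Consecutive middle agents share
$$m-\rho+\lfloor(s-1)/2\rfloor+\lfloor s'/2\rfloor+2\ge m$$
elements. Positions $\rho$ and $\rho+1$ share exactly positions $1,\dots,m$.

Now let $m=3\rho\ge6$. For $1\le t\le\rho$, positions $\rho+2t-1$ and $\rho+2t$ both have closed neighborhood $\{t,\dots,t+m\}$. So each middle agent shares $m+1$ elements with its twin and $m$ with its other neighbor in the row. This gives (6) for middle agents.

For $k$ at position $p\le\rho$, both groups have $|R_P|=m$. The set $M_i\cap M_j$ consists of the first $m-2(\rho-p+1)$ agents of the row of $k$ and the first $\rho-p$ of each other row. Its size is $m-2$. ∎

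**Proposition 3.** *For $r\ge2$, we have $\Delta_{\rm exp}(r,r-1)\le r+2$.*

*Proof.* If $r\not\equiv1\pmod3$, take the twist of the core with $m=r$. Otherwise take the core itself with $m=r+1$. By (1) and Lemmas 7 and 8, in both cases $\Delta\le r+2$ and agents in a common group have $\mu\ge r$. Lemma 6 applies. For $r'=r-1$, connectivity of $\mathcal H$ is the only requirement in Definition 1. ∎

**Proposition 4.** *If $r'\ge1$ and $g\ge35$, then $\Delta_{\rm exp}(r,r')\le2r-r'$.*

*Proof.* By Proposition 2, we may assume $2r'>g$, so $r'\ge18$. Choose $w\in\{4,8,12\}$ such that $m=r'+2-w$ is divisible by three. Then $m=3\rho$ with $\rho\ge3$, and $m+2\le r'$. We start with the twist of this core and add complete bipartite graphs between small, distant sets.

**Part 1 (Demands).** The *tiles* are the groups and the sets $T_k$, where $T_k$ is the union of the two groups of agent $k$. The tile $T_k$ has size four if $k$ is at position one, and size three otherwise. Each tile will receive a number of new common neighbors, its *demand*:
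$$\delta(T_k)=r'-o_k\in\{w,w-2\},\qquad \delta(P)=r-|R_P|-\sum_{k\in P}\delta(T_k).$$
Since $r-m=g+w-2$, groups of two have demand at least $g-w-2\ge21$. Groups of three have demand $g-2w-2\ge9$.

**Part 2 (Slots).** We write each demand as a sum of terms from $\{2,3,4\}$. A term $s'$ in the demand of a tile of size $s$ is called an *$(s,s')$-slot*.

For tiles of size four, whose demand is $w$, use only 4's. For the other tiles $T_k$, use only 2's. For the groups of three, use 3's and at most two 2's, in the same way for all of them.

Let $Z$ be the number of $(3,2)$-slots, and let $N=(4\rho-1)|E(\mathcal K)|$ be the number of groups of two. Each row has $2\rho-2$ end agents and $2\rho$ middle agents with $|T_k|=3$. Hence
$$6\rho-4\le Z/|E(\mathcal K)|\le22\rho-12+4/3,$$
and so $N\le Z\le6N$.

Both $Z$ and the number of groups of two with odd demand are even. We can therefore give each group of two between zero and seven 3's, matching the parity of its demand, with $Z$ such terms in total. Complete these demands with 2's.

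The numbers of $(2,3)$-slots and $(3,2)$-slots now agree. The number of $(2,2)$-slots is at least $(21N-3Z)/2\ge3N/2$. Since $|V(\mathcal K)|$ and $|E(\mathcal K)|$ are multiples of four, the number of $(s,s)$-slots is even for each $s$. Every type of slot that occurs does so $\Omega(n)$ times.

**Part 3 (Pairing).** Pair each $(s,s')$-slot with an $(s',s)$-slot, and call each pair a *link*. Form an auxiliary graph $\mathcal Y$ from the twisted core by adding a vertex for each slot, adjacent to the agents of its tile, and an edge for each link. This graph has bounded degree.

For large $n$, the pairing can be chosen so that no cycle of length at most 12 contains a link. We use a switching argument of the Erdős–Sachs type [11]. Choose the pairing to maximize the least length $\ell$ of a cycle containing a link, and then to minimize the number of such cycles of length $\ell$.

Suppose that $\ell\le12$ and the link $xy$ lies on such a cycle. Choose a link $x'y'$ of the same type at distance more than 12 from it, and replace the two by $xy'$ and $x'y$. A cycle of length at most 12 through a new link must use both new links. It must also contain an old path from $x$ to $y$ that avoids $xy$, so it is longer than $\ell$. We have destroyed a cycle of length $\ell$ through a link and created none of length at most $\ell$, a contradiction.

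Define $\mathcal G$ from the twisted core by joining the two tiles of every link completely. A loop or a repeated edge would give a short cycle through a link in $\mathcal Y$. So $\mathcal G$ is simple, and all demands are met exactly.

**Part 4 (Verification).** Let agent $k$ have groups $P,P'$. The tiles containing $k$ are $P$, $P'$, and the $T_j$ with $j\in P\cup P'$. By (6),
$$d_k=|M_k|+(r-|R_P|)+(r-|R_{P'}|)-\delta(T_k)=2r-r'.$$
Two agents of a group $P$ have at least $|R_P|+\delta(P)+\sum_{k\in P}\delta(T_k)=r$ common neighbors. Thus Lemma 6 applies.

It remains to consider $i,j$ in no common group. Each path of length at most two between them gives a walk of length at most six in $\mathcal Y$. Suppose one of these walks uses some link exactly once. Then all of them use that link, since otherwise it would lie on a cycle of length at most 12. Every common neighbor of $i,j$ then lies in the two tiles of that link, so $\mu(i,j)\le9\le r'$.

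Otherwise, each such path either lies in the twisted core or goes out and back through one link. The second case requires a tile containing both $i$ and $j$. If there is none, then $\mu(i,j)\le m+2\le r'$. If there is one, it is a unique $T_k$, and (6) gives $\mu(i,j)=o_k+\delta(T_k)=r'$. ∎

We can now state the main result.

**Theorem 1.** *For all integers $r>r'\ge0$, the thresholds $\Delta_{\rm size}(r,r')$ and $\Delta_{\rm exp}(r,r')$ satisfy Table I.*

*Proof.* The values of $\Delta_{\rm size}$ follow from Lemmas 1 and 2 and Proposition 1. For $\Delta_{\rm exp}$, the first row follows from Lemma 3 and Proposition 2. The second follows from Lemma 1 and Propositions 2 and 4. The third follows from Lemma 5 and Proposition 3.

In the last row, the lower bound is Lemma 1. For the upper bound, put $r''=\max\{1,r-35\}\le r'$. Every $(r,r'')$-redundant graph is $(r,r')$-redundant, and the second row gives $\Delta_{\rm exp}(r,r'')=2r-r''\le r+35$. ∎

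## V. Consequences for FRQD-Learning

In each step of FRQD-learning [1], agents send their Q-values to their neighbors and then relay the lists they received. A list contains at most one value per index. An agent accepts a value for index $j$ if it occurs in at least $\theta$ of the lists it holds, including its own. It then performs the QD-learning update [3] with the accepted values. All agents follow the protocol, while an adversary controls $F$ links in each round.

The threshold in [1] is $\theta=3F+1$, and [2] treats its analogous threshold as a parameter. At the $(t+1)$-th visit to a state-action pair, the step sizes are $\alpha_t=a/(t+1)^{\tau_1}$ and $\beta_t=b/(t+1)^{\tau_2}$, with $0<\tau_2<\tau_1\le1$.

**Proposition 5.** *Let $\mathcal G$ be $(r,r')$-redundant with $g\ge6F+1$, and set $\theta=r'+3F+1$. Under every attack, FRQD-learning produces the iterates of attack-free QD-learning on $\mathcal H$.*

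*For a problem with one state, one action, and constant cost vector $c\in\mathbb R^n$,*
$$\lim_{t\to\infty}t^{\tau_1-\tau_2}\big(Q(t)-\bar Q(t)\mathbf 1\big)=\frac ab\,L^{+}c,\tag{7}$$
*where $L^+$ is the pseudoinverse of the Laplacian $L$ of $\mathcal H$.*

*Proof.* We follow the count in [1, Lemmas 2 and 3]. Without an attack, the value of $j$ occurs in exactly $\mu(i,j)$ lists held by $i$. The attack alters at most $2F$ of the lists held by $i$ through the first round and at most $F$ through the second. So a false value occurs at most $3F<\theta$ times. The true value occurs at least $r-3F\ge\theta$ times if $ij\in E(\mathcal H)$, and at most $r'+3F<\theta$ times otherwise. An agent's own value contributes nothing to the consensus term.

With one state, one action, and discount factor $\gamma$, the update is
$$Q(t+1)=Q(t)-\beta_tLQ(t)+\alpha_t\big(c-(1-\gamma)Q(t)\big).$$
Let $z_t$ and $\hat c$ be the components of $Q(t)$ and $c$ along an eigenvector of $L$ with eigenvalue $\lambda>0$. Both $\alpha_t$ and $1/t$ are $o(\beta_t)$. Hence $y_t=z_t\beta_t/\alpha_t$ satisfies
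$$y_{t+1}=\big(1-(\lambda+o(1))\beta_t\big)y_t+(\hat c+o(1))\beta_t.$$
Since $\beta_t\to0$ and $\sum_t\beta_t=\infty$, we get $y_t\to\hat c/\lambda$, which is (7). ∎

The convergence proof of [1] uses the network only through this equivalence and the connectivity of $\mathcal H$, so it applies to the shifted threshold as well. By (7), the worst leading error coefficient over unit cost vectors is $a/(b\lambda_2(\mathcal H))$. Theorem 1, Lemma 3 and Remark 2 now give the following.

**Corollary 1.** *Let $F\ge1$.*

1. *Arbitrarily large $(6F+1,0)$-redundant networks need maximum degree $15F+2$ for even $F$ and $15F+3$ for odd $F$. On every such network with $\Delta\le18F+2$, the worst coefficient in (7) is $\Omega\big(an^2/(bF^3)\big)$.*
2. *With $\theta=3F+2$, there are arbitrarily large $(6F+2,1)$-redundant networks of degree $12F+3$ on which this coefficient is less than $a/(2b)$.*
3. *No choice of $(r,r')$ with $r-r'\ge6F+1$ allows arbitrarily large networks of maximum degree below $12F+3$.*

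For a single attacked link, the condition of [1] thus requires 18 neighbors to grow and 21 to expand. With the shifted threshold, 15 neighbors suffice for both.

## VI. Conclusion

We found the least degree at which $(r,r')$-redundant networks can be arbitrarily large and, outside a window of small gaps, the least degree at which they can expand. The choice $r'=0$ is exceptionally costly: allowing unvalidated pairs a single short path lowers both thresholds to $2r-1$ for every $r\ge3$. These bounds concern the redundancy condition, and do not restrict protocols that avoid it. The exact value of $\Delta_{\rm exp}$ for $2\le r-r'<\min\{2r',35\}$ remains open.
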